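\documentclass[10pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem*{prob*}{Problem}
\newtheorem*{Def}{Definition}
\newtheorem{obs}[thm]{Remark}

\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\K}[2]{[#1,#2]}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Tk}{\mathcal{T}_\kappa}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

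\title[The Cost of Reducing Interpolation to Smoothing]{The Cost of Reducing an Indefinite Interpolation Problem to Smoothing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many indefinite smoothing problems must be solved to approximate a linearly constrained interpolating spline, when the objective is accessible only through these problems. The admissible parameters are assumed to fill an interval, at whose (nonzero) midpoint the problem is well posed, with a condition number at most $\kappa$. Let $\nu\geq1$ be the rank of indefiniteness of the data space. For $n\leq\nu-2$, the least worst-case relative energy error of a deterministic algorithm that solves $n$ smoothing problems is exactly $1/\cosh\big(n\log\frac{\kappa+1}{\kappa-1}\big)$. If $\nu=\infty$, randomization does not lower it. For an infinite dimensional data space, the number of problems needed deterministically for accuracy $\varepsilon\leq1/2$ is asymptotic to $\min\{\kappa\ell/2,\ \nu+\ell\sqrt{\kappa/8}\}$ as $\kappa\to\infty$, where $\ell=\arcosh(1/\varepsilon)$.
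\end{abstract}

\maketitle

\section{Introduction}

The Hilbert space theory of abstract splines \cite{Atteia,AL} deals with two objects, interpolating splines and smoothing splines. Under the usual hypotheses, the former are limits of the latter as the weight of the data term tends to infinity. A solver for smoothing problems therefore solves interpolation problems as well, to any accuracy and in a single run. We examine what remains of this when the data are measured with an indefinite inner product.

Let $\HH$ be a Hilbert space, let $\KK$ and $\EE$ be Krein spaces, and let $T:\HH\to\KK$ and $V:\HH\to\EE$ be bounded and surjective. For $w,z\in\EE$ and a real $\rho$, the indefinite interpolation and smoothing problems are
\begin{gather}
\text{minimize }\K{Tx}{Tx}_\KK\ \text{ subject to }Vx=w,\label{interp}\\
\text{minimize }\K{Tx}{Tx}_\KK+\rho\K{Vx-z}{Vx-z}_\EE\ \text{ over }x\in\HH.\label{smooth}
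\end{gather}
Their sets of solutions are denoted by $sp(w)$ and $sm(\rho,z)$.

Continuing \cite{GMM}, Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GZ} proved two facts about these problems. First, if $\EE$ is indefinite then \eqref{smooth} can be solvable only for $\rho$ in a compact interval $[\rho_-,\rho_+]$ of \emph{admissible parameters}. Hence the limit $\rho\to\infty$ is not available. Second, for an admissible $\rho\neq0$, every set $sp(w)$ is nevertheless contained in some set $sm(\rho,z)$, and under a nondegeneracy condition the two problems have the same nonempty solution sets \cite[Prop.~4.8, Cor.~4.9]{GZ}. However, the datum $z$ is expressed there through the interpolating spline that is being sought. This raises the question of how far the correspondence can be made effective.

\begin{prob*}
Suppose that $T$ is accessible only through a solver for \eqref{smooth}. Given $w\in\EE$, how many times must the solver be called, with admissible parameters and data of our choice, to approximate the solution to \eqref{interp}?
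\end{prob*}

We assume that $V$ is not injective, that $\rho_-<\rho_+$, that the midpoint $\rho_0$ is nonzero, and that $T^\#T+\rho_0V^\#V$ is invertible. The answer depends on a condition number $\kappa>1$, defined in Section \ref{prelim}, and on the rank of indefiniteness $\nu\geq1$ of $\EE$. Let $E_n$ be the least worst-case relative error, in the energy norm at $\rho_0$, of a deterministic algorithm making $n$ calls. We prove that
\begin{equation}\label{main1}
E_n=\frac{1}{\cosh\big(n\log\frac{\kappa+1}{\kappa-1}\big)}\qquad\text{for }1\leq n\leq\nu-2.
\end{equation}
This value is attained using only the parameter $\rho_0$, so in this range nothing is gained by increasing or adapting the parameter. If $\nu=\infty$, nothing is gained by randomization either. The opposite reduction, from smoothing to interpolation, has exactly the same cost in this range, provided that the interpolation solver also returns the Lagrange multiplier.

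For finite $\nu$ the rate changes after about $\nu$ calls, and parameters near one end of the interval become useful. If $\dim\EE=\infty$, the least $n$ with $E_n\leq\varepsilon$ is
\begin{equation}\label{main2}
(1+o(1))\min\Big\{\frac{\kappa}{2}\,\ell,\ \ \nu+\sqrt{\frac{\kappa}{8}}\,\ell\Big\},\qquad \ell=\arcosh\frac1\varepsilon,
\end{equation}
as $\kappa\to\infty$, uniformly in $1\leq\nu\leq\infty$ and $0<\varepsilon\leq1/2$. Thus a single negative square raises the cost from one call to the order of $\sqrt\kappa\,\ell$ calls. To leading order, each further negative square adds one call until $\kappa\ell/2$ is reached.

The later works \cite{GZ2,GZ3,Contino} concern the existence and description of solutions, and we know of no earlier bound for the Problem. The closest results are lower bounds for solving a linear system by matrix-vector products. Chou \cite{Chou} and Nemirovsky \cite{Nem1,Nem2} established the optimality of Krylov information for deterministic algorithms, by building the matrix while the algorithm runs. Lower bounds of the right order for randomized algorithms appear in \cite{DEM,Shamir}, and the reduction of such algorithms to block Krylov methods in \cite{Chewi}. We borrow both ideas.

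Two additional difficulties arise here. The algorithm chooses a point of an operator pencil at each step. Also, the classical construction spends about two dimensions per step, which is too many to obtain the range in \eqref{main1} or the coefficient of $\nu$ in \eqref{main2}. Our main tool is a construction that spends one dimension per step and still gives the exact Chebyshev bound.

Section \ref{prelim} fixes the class of problems and of algorithms. Section \ref{upper} gives the algorithms. Section \ref{model} proves lower bounds for a finite dimensional model problem, and Section \ref{cost} transfers them to splines.

\section{Preliminaries}\label{prelim}

All spaces are complex and separable. We write $R(A)$, $N(A)$ and $A^\dag$ for the range, the nullspace and the Moore--Penrose inverse of an operator $A$, and $P_{\mc M}$ for the orthogonal projection onto $\mc M$. If $A$ is positive and invertible, then $\|x\|_A=\PI{Ax}{x}^{1/2}$ and $\dist_A$ is the corresponding distance. The following facts are classical.

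\begin{lema}\label{cheb}
Let $0<\alpha<\beta$ and $n\geq1$, and define $\mu>0$ by $\tanh^2(\mu/2)=\alpha/\beta$. Let $\mc Q_n$ be the set of polynomials $Q$ of degree at most $n$ with $Q(0)=1$.
\begin{enumerate}
\item Some $Q\in\mc Q_n$ satisfies $|Q|\leq1/\cosh(n\mu)$ on $[\alpha,\beta]$.
\item There are distinct $x_0,\dots,x_n\in[\alpha,\beta]$ and weights $\pi_i>0$ with sum $1$ such that $\sum_i\pi_i|Q(x_i)|^2\geq1/\cosh^2(n\mu)$ for every $Q\in\mc Q_n$.
\end{enumerate}
\end{lema}

\begin{proof}
The Chebyshev polynomial of degree $n$ for $[\alpha,\beta]$ is bounded by $1$ there and has modulus $\cosh(n\mu)$ at $0$. This gives (1). It takes the values $\pm1$ alternately at points $x_0,\dots,x_n$, so the Lagrange polynomials $L_i$ of these points satisfy $\sum_i|L_i(0)|=\cosh(n\mu)$. Put $\pi_i=|L_i(0)|/\cosh(n\mu)$ and apply the Cauchy--Schwarz inequality to $1=\sum_iL_i(0)Q(x_i)$.
\end{proof}

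\subsection{Krein spaces and splines}

For Krein spaces we refer to \cite{Bognar}. We fix $\HH$, $\EE$, a surjective and noninjective $V$, and a fundamental decomposition $\EE=\EE_+\dotplus\EE_-$ with fundamental symmetry $J$. Norms, orthogonality and operator inequalities in $\EE$ refer to $\PI{z}{z'}=\K{Jz}{z'}$. In particular, the Krein space adjoint of $V$ is $V^\#=V^*J$.

Let $\nu=\min\{\dim\EE_+,\dim\EE_-\}\geq1$. Changing the signs of both $\K{\cdot}{\cdot}_\EE$ and $\rho$ affects neither problem, so we assume that $\nu=\dim\EE_-$. We also fix $\rho_-<\rho_+$ with $\rho_-+\rho_+\neq0$, and write
\[
\delta=\frac{\rho_+-\rho_-}{2},\qquad \rho_t=\frac{\rho_-+\rho_+}{2}+t\delta,\qquad A_t=T^\#T+\rho_tV^\#V .
\]

\begin{Def}
For $\kappa>1$, let $\Tk$ be the class of bounded operators $T$ from $\HH$ onto some Krein space such that:
\begin{enumerate}
\item $A_t\geq0$ if and only if $|t|\leq1$, i.e.\ the interval of admissible parameters is $[\rho_-,\rho_+]$;
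\item $A_0$ is invertible;
\item for every $w\in\EE$ there is $x\in\HH$ with $Vx=w$ and $\PI{A_0x}{x}\leq\kappa\delta\|w\|^2$.
\end{enumerate}
\end{Def}

Condition (3) holds whenever $\kappa\geq\|A_0\|\|V^\dag\|^2/\delta$. For $|t|<1$ we have $A_t\geq(1-|t|)A_0$, so the \emph{energy norm} $\|\cdot\|_{A_t}$ is defined. If $\tilde x\in sm(\rho_t,z)$, then $\|x-\tilde x\|_{A_t}^2$ is the excess of the objective in \eqref{smooth} at $x$ over its minimum.

\begin{lema}\label{reduction}
Suppose that $A_0$ is positive and invertible, and put
\[
S=\delta^{-1}(VA_0^{-1}V^*)^{-1},\qquad S_t=S+tJ,\qquad \Pi=\delta A_0^{-1}V^*S.
\]
Then $T\in\Tk$ if and only if
\begin{equation}\label{classS}
S\leq\kappa I\qquad\text{and}\qquad\{t:S_t\geq0\}=[-1,1].
\end{equation}
In this case, for $|t|\leq1$,
\begin{equation}\label{solutions}
sp(w)=\{\Pi w\},\qquad sm(\rho_t,z)=\{\Pi y:\ S_ty=\delta^{-1}\rho_tJz\}.
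\end{equation}
\end{lema}

\begin{proof}
We have $V\Pi=I$ and $A_t\Pi=\delta V^*S_t$. Every $x\in\HH$ is uniquely of the form $\Pi y+h$ with $y\in\EE$ and $h\in N(V)$, and
\begin{equation}\label{energy}
\PI{A_tx}{x}=\delta\PI{S_ty}{y}+\PI{A_0h}{h}.
\end{equation}
This gives \eqref{classS}. It also gives $sp(w)$, since $\K{Tx}{Tx}=\PI{A_0x}{x}-\rho_0\K{w}{w}$ when $Vx=w$. By \cite[Prop.~3.3, Cor.~3.4]{GZ}, or by completing the square, $x\in sm(\rho_t,z)$ if and only if $A_tx=\rho_tV^\#z$. This equation reads $\delta V^*S_ty+A_0h=\rho_tV^*Jz$. Taking the inner product with $h$ shows that $h=0$, and $V^*$ is injective.
\end{proof}

The next lemma produces operators $T$ with prescribed $S$. Fix a unit vector $h_0\in N(V)$.

\begin{lema}\label{realization}
Let $S$ be a positive invertible operator on $\EE$ that satisfies \eqref{classS}, with $S-I$ of finite rank, and let $g\in\EE$. Then there is $T\in\Tk$ whose associated operators are $S$ and
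\[
\Pi y=V^\dag y+\PI{y}{g}h_0,
\]
and for which $\PI{A_0h}{h}=\delta\|h\|^2$ on $N(V)$.
\end{lema}

\begin{proof}
The map $(y,h)\mapsto\Pi y+h$ is an isomorphism from $\EE\oplus N(V)$ onto $\HH$. Let $A$ be the selfadjoint operator on $\HH$ whose quadratic form at $\Pi y+h$ is $\PI{(\delta S-\rho_0J)y}{y}+\delta\|h\|^2$. Its range is closed, because $\delta S-\rho_0J$ is a finite rank perturbation of the closed range operator $\delta I-\rho_0J$. Let $\KK=R(A)$ with the inner product $\PI{\operatorname{sgn}(A)\,\cdot}{\cdot}$, and let $T=|A|^{1/2}$. Then $T$ is onto $\KK$ and $T^\#T=A$. The form of $A_0$ is $\delta\PI{Sy}{y}+\delta\|h\|^2$, and minimizing it over $h$ identifies $S$ and $\Pi$ with the operators of Lemma \ref{reduction}.
\end{proof}

\subsection{Algorithms}

An algorithm knows $\HH,\EE,J,V,\rho_\pm,\kappa$ and its input, but not $T$. It learns about $T$ through calls of one of the following two kinds.

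A \emph{smoothing call} specifies $t'\in[-1,1]$ and $z\in\EE$, and receives the set $sm(\rho_{t'},z)$. By \eqref{solutions}, if $|t'|<1$ and $\rho_{t'}\neq0$, one such call yields $\Pi S_{t'}^{-1}b$ for any chosen $b\in\EE$. Applying $V$ then gives $S_{t'}^{-1}b$.

An \emph{interpolation call} specifies $w\in\EE$. It receives $\Pi w$ and the Lagrange multiplier, that is, the vector $w'$ with $T^\#T\Pi w=V^\#w'$. Since $w'=\delta JSw-\rho_0w$, this amounts to receiving $\Pi w$ and $Sw$.

Each call, and the output $x\in\HH$, may depend arbitrarily on the previous answers.

\begin{Def}
Let $|t|<1$, $\rho_t\neq0$ and $\Omega\subseteq[-1,1]$. The \emph{error} of an algorithm with target $\tilde x$ is the supremum of $\|x-\tilde x\|_{A_t}/\|\tilde x\|_{A_t}$ over all $T\in\Tk$ and all nonzero inputs.

For input $w$ and target $\tilde x\in sp(w)$, let $E_n^{sp}(t,\Omega)$ be the infimum of the errors of the deterministic algorithms that make $n$ smoothing calls with $t'\in\Omega$. For input $z$ and target $\tilde x\in sm(\rho_t,z)$, let $E_n^{sm}(t)$ be the corresponding infimum for $n$ interpolation calls. Finally, $E_n=E_n^{sp}(0,[-1,1])$.
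\end{Def}

In a \emph{randomized} algorithm, the calls and the output are Borel functions of the previous answers and of a random seed. Its error is defined in the same way, after taking the root mean square over the seed.

The results are expressed through the positive numbers $\mu_t$ and $\mu_*$ given by
\begin{equation}\label{rates}
\tanh^2\frac{\mu_t}{2}=\frac{1-t^2}{\kappa^2-t^2},\qquad\tanh^2\frac{\mu_*}{2}=\frac{2}{\kappa+1}.
\end{equation}
Note that $\mu_0=\log\frac{\kappa+1}{\kappa-1}$.

\section{Interpolation by repeated smoothing}\label{upper}

Let $T\in\Tk$. By \eqref{classS}, $G=S^{-1/2}JS^{-1/2}$ is an invertible selfadjoint contraction, and $S_t=S^{1/2}(I+tG)S^{1/2}$. We first show that the known operator $\kappa I+tJ$ is a preconditioner for $S_t$.

\begin{lema}\label{precond}
If $|t|<1$, then
\[
\frac{1-t^2}{\kappa^2-t^2}\,(\kappa I+tJ)\leq S_t\leq\kappa I+tJ.
\]
\end{lema}

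\begin{proof}
The second inequality is clear. For real $a$ with $0<|a|\leq1$ we have $(1-t^2)(1+ta)^{-1}\leq a^{-2}-ta^{-1}$. Apply this to $G$, and multiply on both sides by $S^{-1/2}$. Since $G^{-1}=S^{1/2}JS^{1/2}$, the result is
\[
(1-t^2)S_t^{-1}\leq JSJ-tJ\leq\kappa I-tJ=(\kappa^2-t^2)(\kappa I+tJ)^{-1}.
\]
Taking inverses finishes the proof.
\end{proof}

\begin{prop}\label{upper1}
If $|t|<1$ and $\rho_t\neq0$, then $E_n^{sp}(t,\{t\})$ and $E_n^{sm}(t)$ are at most $1/\cosh(n\mu_t)$.
\end{prop}

\begin{proof}
The operator $B=(\kappa I+tJ)^{-1}S_t$ is selfadjoint for $\PI{S_t\,\cdot}{\cdot}$, with spectrum in $[\tanh^2(\mu_t/2),1]$. Also, $\|\Pi y\|_{A_t}^2=\delta\|y\|_{S_t}^2$ by \eqref{energy}.

Given $w$, $n$ successive smoothing calls yield $\Pi B^{-1}w,\dots,\Pi B^{-n}w$. So we can output $\Pi w-\Pi Q(B^{-1})w$ for any $Q\in\mc Q_n$.

Given $z$, the target is $\Pi y$, where $By=\delta^{-1}\rho_t(\kappa I+tJ)^{-1}Jz$ is known. An interpolation call at $B^jy$ yields $\Pi B^jy$ and $B^{j+1}y$. So after $n$ calls we can output $\Pi y-\Pi Q(B)y$.

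In both cases, choose $Q$ by Lemma \ref{cheb}(1).
\end{proof}

When $\nu$ is finite, the negative squares can be removed at the price of $\nu+1$ calls.

\begin{prop}\label{upper2}
If $\nu<\infty$ and $n\geq\nu+1$, then $E_n\leq1/\cosh\big((n-\nu-1)\mu_*\big)$.
\end{prop}

\begin{proof}
Fix $t\in(0,1)$ with $\rho_t\neq0$. One call at $\rho_0$ yields $\Pi S^{-1}Jw$, so it remains to approximate $\Pi w_1$, where $w_1=w-\frac t2S^{-1}Jw$. Since $S^{1/2}w_1=(I-\frac t2G)S^{1/2}w$ and $(1+a)(1-a/2)^2\leq1$ for $|a|\leq1$,
\[
\|w_1\|_{S_t}\leq\|w\|_S .
\]

Next, $\nu$ calls at $\rho_t$ determine the subspace $\mc M=S_t^{-1}(\EE_-)$ and the restriction of $\Pi$ to it. This subspace is the $S_t$-orthogonal complement of $\EE_+$. Hence the projection $F$ onto $\EE_+$ along $\mc M$ is known. It remains to approximate $\Pi w_2$, where $w_2=Fw_1$ satisfies $\|w_2\|_{S_t}\leq\|w_1\|_{S_t}$.

Let $C$ be the compression of $S_t$ to $\EE_+$. From $J\leq S\leq\kappa I$ we get $(1+t)I\leq C\leq(\kappa+t)I$. For $y\in\EE_+$ we have $S_tFS_t^{-1}y\in y+\EE_-$, and so $C^{-1}y=FS_t^{-1}y$. Thus each further call yields $\Pi C^{-1}y$ for a chosen $y\in\EE_+$. With the remaining calls we can output $\Pi(w-r)$, where $r=Q(C^{-1})w_2$ and $Q\in\mc Q_{n-\nu-1}$ (if no call remains, $Q=1$). As $r\in\EE_+$,
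\[
\|r\|_S\leq\|r\|_{S_t}\leq\|Q(C^{-1})\|\,\|w\|_S .
\]
Choose $Q$ by Lemma \ref{cheb}(1), with $\alpha/\beta=(1+t)/(\kappa+t)$, and let $t\to1$.
\end{proof}

\section{A model problem}\label{model}

Let $\FF$ and $\GG$ be finite dimensional Hilbert spaces, and let $e\in\FF\oplus\GG$ be a unit vector. Fix $0<\tau_\FF\leq\tau_\GG<1$ and $\sigma\geq0$, and put $D=\tau_\FF P_\FF+\tau_\GG P_\GG$.

\begin{prob}\label{pbmodel}
A selfadjoint operator $X$ on $\FF\oplus\GG$ with $D\leq X\leq D^{-1}$ is unknown. A \emph{query} consists of a vector $v$ and an operator
\[
\Sigma=s_\FF P_\FF+s_\GG P_\GG,\qquad 0\leq s_\FF<\tau_\FF,\quad-\sigma\leq s_\GG<\tau_\GG.
\]
Its answer is the pair $(z,Xz)$, where $z-\Sigma Xz=v$. A \emph{strategy} makes $n$ queries, each depending on the previous answers. If $Z$ is the span of the $n$ vectors $z$, how small can it make
\[
\Delta=\dist_X(X^{-1}e,Z)\,/\,\|X^{-1}e\|_X\ ?
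\]
\end{prob}

The answer to a query exists and is unique, since $X^{-1}-\Sigma\geq D-\Sigma>0$. Define $\mu_\FF,\mu_\GG>0$ by
\[
\tanh\frac{\mu_\FF}2=\tau_\FF,\qquad\tanh^2\frac{\mu_\GG}2=\frac{\tau_\GG+\sigma}{\tau_\GG^{-1}+\sigma}.
\]

\subsection{Chains}

For $\lambda>0$ and $a,b\in\CC$, let
\begin{equation}\label{element}
\varphi_\lambda(a,b)=\frac{\lambda|a+b|^2+\lambda^{-1}|a-b|^2}{2}=|a|^2-|b|^2+\frac{|(1+\lambda)b-(1-\lambda)a|^2}{2\lambda}.
\end{equation}
This is the form of a linear finite element with midpoint quadrature. The second expression shows that $\min_b(\varphi_\lambda(a,b)+|b|^2)=|a|^2$ for every $\lambda$, a property used for absorbing boundary conditions in \cite{GL}. Here it lets us choose each $\lambda$ after seeing a query, without disturbing the earlier answers.

\begin{Def}
A \emph{chain} consists of orthonormal vectors $e_0=e,e_1,\dots,e_m$, with $m\geq1$, and numbers $\lambda_j>0$ and $\tau_j\in(0,1)$, $1\leq j\leq m$, such that $\tau_j\lambda_j<1$ and $\lambda_m=1$.
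\end{Def}

Given a chain, put $\WW_k=\spn\{e_0,\dots,e_k\}$ and $\theta_k=\sum_{j=1}^k2\artanh(\tau_j\lambda_j)$. Define tridiagonal matrices $M$ and $K$, acting on vectors $u=(u_0,\dots,u_m)$, by
\[
\PI{Mu}{u}=\sum_{j=1}^m\varphi_{\lambda_j}(u_{j-1},u_j),\qquad\PI{Ku}{u}=\sum_{j=1}^m\varphi_{\tau_j\lambda_j}(u_{j-1},u_j),
\]
and an isomorphism $\Phi:\CC^{m+1}\to\WW_m$ by
\[
\Phi u=u_0e_0+\sum_{j=1}^{m-1}\frac{(1+\lambda_j)u_j-(1-\lambda_j)u_{j-1}}{\sqrt{2\lambda_j}}\,e_j+u_me_m .
\]
By \eqref{element} and $\varphi_1(a,b)=|a|^2+|b|^2$, we have $\Phi^*\Phi=M$. The \emph{operator of the chain} is $X=(\Phi^*)^{-1}K\Phi^{-1}$ on $\WW_m$, extended by the identity on $\WW_m^\bot$.

\begin{lema}\label{chain}
The operator $X$ of a chain has the following properties.
\begin{enumerate}
\item If all the $\tau_j$ equal $\tau$, then $\tau I\leq X\leq\tau^{-1}I$.
\item Let $k<m$, and let $u_j=0$ for $j\geq k$. Then $\Phi u$ and $X\Phi u$ lie in $\WW_k$. They depend only on $u$ and on the $e_j,\lambda_j,\tau_j$ with $j\leq k$.
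\item Let $\xi\in\CC^{m+1}$ be nonzero with nonnegative entries. If $Z\subseteq\Phi(\xi^\bot)\oplus\WW_m^\bot$, then $\Delta\geq1/\cosh\theta_m$.
\end{enumerate}
\end{lema}

\begin{proof}
(1) follows from $\tau\varphi_\lambda\leq\varphi_{\tau\lambda}\leq\tau^{-1}\varphi_\lambda$.

(2) The vector $Ku$ is supported in $\{0,\dots,k\}$ and involves only the first $k$ terms of the form. The matrix of $\Phi$ is lower bidiagonal, so that of $(\Phi^*)^{-1}$ is upper triangular. Their leading blocks of order $k+1$ depend only on $\lambda_1,\dots,\lambda_k$.

(3) Solving $f''=f$ on each interval $[\theta_{j-1},\theta_j]$ shows that
\[
\PI{Ku}{u}=\min\Big\{\int_0^{\theta_m}\big(|f'|^2+|f|^2\big):\ f(\theta_j)=u_j\text{ for all }j\Big\}.
\]
Hence the entries of $\Gamma=K^{-1}$ are values of the reproducing kernel of $H^1(0,\theta_m)$:
\[
\Gamma_{ij}=\frac{\cosh\theta_i\,\cosh(\theta_m-\theta_j)}{\sinh\theta_m},\qquad i\leq j .
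\]
In particular,
\[
\frac{\Gamma_{0j}^2}{\Gamma_{00}\Gamma_{jj}}=\frac{\cosh(\theta_m-\theta_j)}{\cosh\theta_m\cosh\theta_j}\geq\frac1{\cosh^2\theta_m}.
\]
Let $\tilde u=(\Gamma_{0j})_j$. Since $\Phi^*e=(1,0,\dots,0)$, we have $X^{-1}e=\Phi\tilde u$ and $\|X^{-1}e\|_X^2=\Gamma_{00}$. If $u\perp\xi$, the Cauchy--Schwarz and triangle inequalities give
\[
\|\tilde u-u\|_K\|\xi\|_\Gamma\geq\PI{\tilde u}{\xi}\geq\frac{\Gamma_{00}^{1/2}}{\cosh\theta_m}\sum_j\xi_j\Gamma_{jj}^{1/2}\geq\frac{\Gamma_{00}^{1/2}}{\cosh\theta_m}\|\xi\|_\Gamma .
\]
As $\|\Phi(\tilde u-u)\|_X=\|\tilde u-u\|_K$ and $\WW_m$ reduces $X$, the claim follows.
\end{proof}

\subsection{Deterministic strategies}

The dimension in the next result is the smallest possible, since $\dim\FF$ queries can make $Z=\FF$.

\begin{prop}\label{oneblock}
Let $n\geq1$, $\dim\FF=n+1$ and $\GG=\{0\}$. For every strategy in Problem \ref{pbmodel} there is $X$ such that $\Delta\geq1/\cosh(n\mu_\FF)$.
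\end{prop}

\begin{proof}
We build a chain with all $\tau_j=\tau:=\tau_\FF$ and all $\lambda_j\leq1$ while the strategy runs. We may also \emph{discard} a vector orthogonal to the $e_j$ already chosen. This means that all later $e_j$ will be orthogonal to it, so that $X$ fixes it. The answer to the component of a query in the span of the discarded vectors is then already determined, and we omit that component.

Suppose that $e_0,\dots,e_{k-1}$ and $\lambda_1,\dots,\lambda_{k-1}$ have been chosen, and consider a query $v$ with $s_\FF=s$. Put
\[
p=1-s\tau,\qquad q=1-s/\tau,\qquad\text{so that }0<q\leq p .
\]
For $z=\Phi u$ and $v\in\WW_m$, the equation $z-sXz=v$ becomes
\begin{equation}\label{system}
(M-sK)u=\Phi^*v,
\end{equation}
and the $j$-th term of the form of $M-sK$ is $\frac12\big(p\lambda_j|u_{j-1}+u_j|^2+q\lambda_j^{-1}|u_{j-1}-u_j|^2\big)$.

Let $v'=P_{\WW_{k-1}}v$. Use the equations of \eqref{system} numbered $0,\dots,k-2$ to eliminate $u_0,\dots,u_{k-2}$. In equation $k-1$, the first $k-1$ terms of the form then contribute $\gamma u_{k-1}$ on the left, and $v'$ contributes a number $b$ on the right. Here $\gamma\geq0$, because it is a Schur complement of a positive definite matrix (for $k=1$, $\gamma=0$). Neither $\gamma$ nor $b$ depends on the choices still to be made.

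\smallskip
\noindent\emph{The first $n-1$ queries.} We look for $\lambda=\lambda_k$ and $e_k$ such that $v=v'+\eta e_k$ for some $\eta\in\CC$ and \eqref{system} has a solution with $u_j=0$ for $j\geq k$. Equations $k-1$ and $k$ are
\[
\Big(\gamma+\frac{p\lambda+q/\lambda}{2}\Big)u_{k-1}=b-\frac{1-\lambda}{\sqrt{2\lambda}}\,\eta,\qquad
\frac{p\lambda-q/\lambda}{2}\,u_{k-1}=\frac{1+\lambda}{\sqrt{2\lambda}}\,\eta,
\]
and the later equations are trivial. Eliminating $\eta$ gives $\big(\gamma+\frac{p\lambda+q}{1+\lambda}\big)u_{k-1}=b$. So the two equations are compatible exactly when
\[
\eta=-\psi(\lambda)\,b,\qquad\psi(\lambda)=\frac{q-p\lambda^2}{\sqrt{2\lambda}\,\big(\gamma(1+\lambda)+p\lambda+q\big)} .
\]
On the interval $(0,\sqrt{q/p}\,]\subseteq(0,1]$ the function $\psi$ is continuous. It tends to $+\infty$ at $0$ and vanishes at the right endpoint. There are three cases.
\begin{itemize}
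\item If $v=v'$, take $\lambda_k=\sqrt{q/p}$ and any new unit vector $e_k$.
\item If $v\neq v'$ and $b\neq0$, take $\lambda_k$ in this interval with $\psi(\lambda_k)|b|=\|v-v'\|$, and put $e_k=-(v-v')/(\psi(\lambda_k)b)$.
\item If $v\neq v'$ and $b=0$, discard $v-v'$ and do not extend the chain. For the remaining vector $v'$, the system \eqref{system} has a solution with $u_j=0$ for $j\geq k-1$.
\end{itemize}
By Lemma \ref{chain}(2), in each case the answer is determined and stays correct however the chain is completed. Each case uses exactly one new dimension.

\smallskip
\noindent\emph{The last query.} One dimension is left. Put $m=k\leq n$ and $\lambda_m=1$. The vector $e_m$ is determined up to a unimodular factor, which we choose so that $\eta=\PI{v}{e_m}$ satisfies $\eta\bar b\leq0$. The last two equations are
\[
\begin{pmatrix}\gamma+\frac{p+q}2&\frac{p-q}2\\[2pt] \frac{p-q}2&\frac{p+q}2\end{pmatrix}
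\begin{pmatrix}u_{m-1}\\u_m\end{pmatrix}=\begin{pmatrix}b\\ \eta\end{pmatrix}.
\]
The inverse of this matrix has positive diagonal entries and nonpositive off-diagonal entries. Hence $u_{m-1}\bar u_m\leq0$, and there is a nonzero vector $\xi\perp u$ with nonnegative entries, supported in $\{m-1,m\}$. The vectors $u$ of all the earlier queries are supported in $\{0,\dots,m-2\}$, so they are orthogonal to $\xi$ as well. Since all $\lambda_j\leq1$, we have $\theta_m\leq n\mu_\FF$. Parts (1) and (3) of Lemma \ref{chain} finish the proof.
\end{proof}

\begin{obs}
For $s_\FF=0$ a query is a matrix-vector product. Consider deterministic algorithms that approximate $X^{-1}e$ with $n$ products, where $\tau_\FF I\leq X\leq\tau_\FF^{-1}I$. Regarding the output as one more query, we find that their least worst-case relative error in $\|\cdot\|_X$ is $1/\cosh((n+1)\mu_\FF)$ in every dimension $\geq n+2$. The Chebyshev iteration attains this value.
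\end{obs}

Once $\FF$ is exhausted, the chain can be continued in $\GG$.

\begin{prop}\label{twoblocks}
Let $0\leq d\leq n$ and $\dim\GG\geq2n+3$. Suppose that either $\dim\FF=d+1$ and $e\in\FF$, or $\FF=\{0\}$ and $d=0$. For every strategy in Problem \ref{pbmodel} there is $X$ such that
\[
\Delta\geq1/\cosh\big(d\mu_\FF+(n-d+2)\mu_\GG\big).
\]
\end{prop}

\begin{proof}
Suppose first that $e\in\FF$. In each of the first $d$ queries, discard the $\GG$-component, and treat the $\FF$-component by the three cases of the previous proof, with $\tau_j=\tau_\FF$. By Lemma \ref{chain}(2), the answers to the $\FF$-components lie in $\FF$, so they do not involve $s_\GG$. After these queries, $\FF$ is spanned by discarded vectors and by $e_0,\dots,e_r$, where $r\leq d$.

For $j>r$ we take $e_j\in\GG$ and $\tau_j=\tau_\GG$. We begin with $\lambda_{r+1}=1$ and any new $e_{r+1}$. We claim that every completion with $m>r+1$ satisfies $D\leq X\leq D^{-1}$. Indeed, by \eqref{element},
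\[
\sum_{j\leq r}\varphi_{\lambda_j}(u_{j-1},u_j)=\|P_\FF\Phi u\|^2-|u_r|^2,\qquad
\sum_{j>r}\varphi_{\lambda_j}(u_{j-1},u_j)=\|P_\GG\Phi u\|^2+|u_r|^2 .
\]
Since $\tau\varphi_\lambda\leq\varphi_{\tau\lambda}\leq\tau^{-1}\varphi_\lambda$ and $\tau_\FF\leq\tau_\GG$, it follows that $\PI{D\Phi u}{\Phi u}\leq\PI{Ku}{u}\leq\PI{D^{-1}\Phi u}{\Phi u}$. As $\WW_m$ reduces $D$, the claim holds.

Because $\lambda_{r+1}=1$, $\Phi$ maps the coordinates $j\leq r$ into $\FF$ and the others into $\GG$. So the equation $z-\Sigma Xz=v$ becomes $(M-\Sigma'K)u=\Phi^*v$, where $\Sigma'$ is diagonal, with entries $s_\FF$ for $j\leq r$ and $s_\GG$ for $j>r$. By the claim, the tridiagonal matrix $M-\Sigma'K$ is invertible.

Consider one of the remaining $n-d$ queries, made when $e_0,\dots,e_{k-1}$ have been chosen; here $k-1>r$. Discard the component of $v$ orthogonal to $\WW_{k-1}$ and to the discarded vectors. This component lies in $\GG$. For what remains of $v$, the vector $\Phi^*v$ is supported in $\{0,\dots,k-1\}$. Choose any new $e_k\in\GG$, and put
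\[
\lambda_k=\Big(\frac{1-s_\GG/\tau_\GG}{1-s_\GG\tau_\GG}\Big)^{1/2}.
\]
Then the entries $(k-1,k)$ and $(k,k-1)$ of $M-\Sigma'K$ vanish. Hence $u_j=0$ for $j\geq k$, and $u$ is found from a block that depends only on the choices already made. By Lemma \ref{chain}(2), the answer is determined. Moreover,
\[
(\tau_\GG\lambda_k)^2=\frac{\tau_\GG-s_\GG}{\tau_\GG^{-1}-s_\GG}\leq\tanh^2\frac{\mu_\GG}2 .
\]

After the last query, close the chain with one more vector $e_m\in\GG$ and $\lambda_m=1$. Then $\theta_m\leq r\mu_\FF+(n-d+2)\mu_\GG$, and $u_m=0$ for every query. Apply Lemma \ref{chain}(3) with $\xi=(0,\dots,0,1)$.

If $\FF=\{0\}$, use the same construction with $r=0$ and $e_0=e\in\GG$. Now $\Sigma'=s_\GG I$, and Lemma \ref{chain}(1) gives the bounds on $X$. In both cases, at most $n$ discarded vectors and $n+3$ vectors of the chain lie in $\GG$.
\end{proof}

\subsection{Random operators}

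To treat randomized algorithms we need one distribution of $X$ that works against all strategies. As in \cite{Chewi,DEM}, we use unitary invariance.

\begin{prop}\label{random}
Let $n\geq1$, $\GG=\{0\}$ and $\epsilon>0$. If $\dim\FF$ is large enough, there is a random $X$ with $D\leq X\leq D^{-1}$ such that every Borel strategy in Problem \ref{pbmodel} satisfies
\[
\mathbb E\,\Delta^2\geq(1-\epsilon)/\cosh^2(n\mu_\FF).
\]
\end{prop}

\begin{proof}
Take $x_i$ and $\pi_i$ from Lemma \ref{cheb}(2) for the interval $[\tau_\FF,\tau_\FF^{-1}]$, and put $p_i=\pi_ix_i/\sum_j\pi_jx_j$. Let $X$ be a Haar distributed unitary conjugate of an operator with eigenvalues $x_i$. Choose the multiplicities so that the spectral projections $P_i$ of $X$ satisfy $\operatorname{rank}P_i/\dim\FF\to p_i$ as $\dim\FF\to\infty$.

Let $(v_k,s_k)$ be the $k$-th query and $(z_k,Xz_k)$ its answer. Put $f_0=e$ and $\mc U_0=\CC e$. For $k\geq1$, choose by a Borel rule a unit vector $f_k\perp\mc U_{k-1}$ with $v_k\in\mc U_{k-1}+\CC f_k$, and put $\mc U_k=\mc U_{k-1}+\spn\{f_k,Xz_k\}$. Then $z_k\in\mc U_k$ and $\dim\mc U_k\leq2k+1$.

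Given the first $k$ answers, the law of $X$ is invariant under conjugation by the unitaries that fix $\mc U_k$ pointwise. To prove this by induction, condition on the first $k-1$ answers. We may then write $X=UX'U^*$, where $U$ is independent of $X'$ and Haar distributed in the group fixing $\mc U_{k-1}+\CC f_k$. The next answer is determined by $y=Xz_k=Uy'$, where $y'=X'(I-s_kX')^{-1}v_k$. Given $X'$ and $y$, the unitary $U$ is uniformly distributed on the coset $\{U:Uy'=y\}$. This distribution is invariant under left multiplication by the stabilizer of $y$, as required.

Consequently, for $j\leq k$, the conditional law of $\PI{P_if_j}{f_k}$ given $k-1$ answers does not change if $f_k$ is replaced by an independent uniform unit vector $f$ of $\mc U_{k-1}^\bot$ (for $k=0$, of $\FF$). This space has dimension $N\geq\dim\FF-2n$. For $j<k$ we have $\mathbb E|\PI{P_if_j}{f}|^2\leq1/N$. For fixed $X$, the variable $\PI{P_if}{f}$ has mean $(\operatorname{rank}P_i+O(n))/N$ and variance at most $1/N$. So the Gram matrix of $P_if_0,\dots,P_if_n$ tends to $p_iI$ in probability, uniformly over all strategies.

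Let $\mc Z=\spn\{P_if_k:0\leq i\leq n,\ 1\leq k\leq n\}$, a subspace invariant under $X$. In the same sense,
\begin{equation}\label{gram}
\|P_ie\|^2\to p_i\qquad\text{and}\qquad\dist(P_ie,P_i\mc Z)^2\to p_i .
\end{equation}

Put $q_k(x)=\prod_{j\leq k}(1-s_jx)$. By induction, every vector of $\mc U_k$ equals $(p/q_k)(X)e$ modulo $\mc Z$ for a polynomial $p$ of degree at most $k$, and for $z_k$ the degree is at most $k-1$. Hence every vector of $X^{-1}e-Z$ equals $(Q/q_n)(X)X^{-1}e$ modulo $\mc Z$, for some $Q\in\mc Q_n$. Since $0<q_n(x_i)\leq1$,
\[
\Delta^2\geq\inf_{Q\in\mc Q_n}\frac{\sum_i|Q(x_i)|^2\,x_i^{-1}\dist(P_ie,P_i\mc Z)^2}{\sum_ix_i^{-1}\|P_ie\|^2}.
\]
As $p_i/x_i$ is proportional to $\pi_i$, the result follows from \eqref{gram} and Lemma \ref{cheb}(2).
\end{proof}

\section{The cost of the reduction}\label{cost}

We now place the model problem inside $\EE$. Let $\FF$ be a neutral subspace of finite dimension at most $\nu-1$. Then $J\FF\perp\FF$, and $\FF\oplus J\FF$ is invariant under $J$. Let $\GG\subseteq\EE_+$ be a finite dimensional subspace orthogonal to $\FF\oplus J\FF$, with $\GG=\{0\}$ unless $\dim\EE_+=\infty$. Then
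\[
\EE=(\FF\oplus\GG)\oplus J\FF\oplus\mc R,
\]
where $\mc R$ is invariant under $J$ and contains both positive and negative vectors. Write vectors accordingly as $y=y_1+Jy_2+y_3$, with $y_2\in\FF$.

Fix $c\in(1,\kappa)$. For an operator $H$ on $\FF\oplus\GG$ with
\begin{equation}\label{Hbounds}
c\,(\kappa^{-1}P_\FF+P_\GG)\leq H\leq\kappa I,
\end{equation}
let $S=H\oplus\kappa I\oplus I$ and $H_t=H-\kappa^{-1}t^2P_\FF+tP_\GG$. Completing the square gives
\begin{equation}\label{square}
\PI{S_ty}{y}=\PI{H_ty_1}{y_1}+\kappa\big\|y_2+\tfrac t\kappa P_\FF y_1\big\|^2+\PI{(I+tJ)y_3}{y_3}.
\end{equation}
For $|t|\leq1$ we have $0<H_t\leq2\kappa I$, so $S$ satisfies \eqref{classS}. For each $g\in\FF\oplus\GG$, Lemma \ref{realization} provides an operator $T_{H,g}\in\Tk$.

The equation $S_{t'}y=b$ is equivalent to
\begin{equation}\label{blocks}
H_{t'}y_1=b_1-\tfrac{t'}\kappa b_2,\qquad\kappa y_2=b_2-t'P_\FF y_1,\qquad(I+t'J)y_3=b_3 .
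\end{equation}
Hence the answer to a smoothing call, even for $t'=\pm1$, is determined by $y_1=H_{t'}^{-1}v$ and $\PI{y_1}{g}$, where $v$ is a vector chosen by the algorithm. The answer to an interpolation call at $y$ is determined by $Hy_1$ and $\PI{y_1}{g}$. In both cases, let $Y$ be the span of the vectors $y_1$ of the $n$ calls. The next lemma shows that an algorithm gains nothing by leaving $Y$.

\begin{lema}\label{span}
Let $|t|<1$. Fix $H$ and an input whose target is $\Pi\tilde y$, where $\tilde y=u-\frac t\kappa JP_\FF u$ and $0\neq u\in\FF\oplus\GG$. Put $\Delta'=\dist_{H_t}(u,Y)/\|u\|_{H_t}$.
\begin{enumerate}
\item The error of a deterministic algorithm is at least the value of $\Delta'$ for $g=0$.
\item Let $\Lambda>0$, and let $g$ be a centered complex Gaussian vector in $\FF\oplus\GG$ with covariance $2\kappa\Lambda I$. The squared error of a randomized algorithm is at least $\frac{\Lambda}{1+\Lambda}\mathbb E(\Delta')^2$, where the mean is taken over $g$ and the seed.
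\end{enumerate}
\end{lema}

\begin{proof}
Let $x$ be the output and $x_1=(Vx)_1$. By \eqref{energy} and \eqref{square}, $\|\Pi\tilde y\|_{A_t}^2=\delta\|u\|_{H_t}^2$ and
\begin{equation}\label{loss}
\delta^{-1}\|x-\Pi\tilde y\|_{A_t}^2\geq\|x_1-u\|_{H_t}^2+|\PI{x}{h_0}-\PI{x_1}{g}|^2 .
\end{equation}

(1) Run the algorithm with $g=0$. If $x_1\in Y$, the claim follows from \eqref{loss}. Otherwise, every $g\perp Y$ gives the same answers and the same output, and the last term of \eqref{loss} is unbounded over such $g$.

(2) For a fixed seed, the algorithm observes $g$ only through the successively chosen inner products $\PI{y_1}{g}$. Orthogonal components of $g$ are independent. So, by induction on the calls, conditionally on the answers the component of $g$ in $Y^\bot$ is still centered Gaussian with covariance $2\kappa\Lambda I$. The conditional mean of the last term of \eqref{loss} is therefore at least $2\kappa\Lambda\dist(x_1,Y)^2\geq\Lambda\dist_{H_t}(x_1,Y)^2$. Now use $a^2+\Lambda b^2\geq\frac\Lambda{1+\Lambda}(a+b)^2$ and the triangle inequality.
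\end{proof}

\begin{thm}\label{exact}
Let $|t|<1$ with $\rho_t\neq0$, and let $t\in\Omega\subseteq\{t':|t|\leq|t'|\leq1\}$. If $1\leq n\leq\nu-2$, then
\[
E_n^{sp}(t,\Omega)=E_n^{sm}(t)=\frac1{\cosh(n\mu_t)} .
\]
If $\nu=\infty$, no randomized algorithm has a smaller error in either problem.
\end{thm}

\begin{proof}
The upper bounds are Proposition \ref{upper1}. For the lower bounds take $\GG=\{0\}$ and a unit vector $e\in\FF$. Condition \eqref{Hbounds} says that $\alpha I\leq H_t\leq\beta I$, where
\[
\alpha=\frac{c-t^2}{\kappa},\qquad\beta=\frac{\kappa^2-t^2}{\kappa}.
\]
Put $r=\sqrt{\alpha\beta}$ and $\tau_\FF=\sqrt{\alpha/\beta}$.

For smoothing calls, take $H_t=rX^{-1}$ and the input $w=e-\frac t\kappa Je$, so that $u=e$. If $t'\in\Omega$, then
\[
H_{t'}=r(X^{-1}-sI),\qquad s=\frac{t'^2-t^2}{\kappa r}\in[0,\tau_\FF).
\]
Thus $H_{t'}^{-1}v=r^{-1}Xz$, where $z-sXz=v$. It follows that $Y=XZ$ and $\Delta'=\Delta$.

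For interpolation calls, take $H_t=rX$ and the input $\delta\rho_t^{-1}Je$. By \eqref{solutions} and \eqref{blocks}, the target has the form required in Lemma \ref{span}, with $u=H_t^{-1}e$. Each call is a query with $s_\FF=0$. It follows that $Y=Z$, and again $\Delta'=\Delta$.

In both cases, every $X$ allowed in Problem \ref{pbmodel} gives an $H$ satisfying \eqref{Hbounds}. Also, for fixed $g$ and a fixed seed, the algorithm defines a strategy for that problem.

For deterministic algorithms take $\dim\FF=n+1\leq\nu-1$. Proposition \ref{oneblock} and Lemma \ref{span}(1) show that the error is at least $1/\cosh(n\mu_\FF)$. If $\nu=\infty$, take $\FF$ and $X$ from Proposition \ref{random}, with $X$ independent of $g$ and of the seed. Averaging Lemma \ref{span}(2) over $X$, and letting $\epsilon\to0$ and $\Lambda\to\infty$, gives the same bound for randomized algorithms. Finally, $\mu_\FF\to\mu_t$ as $c\to1$.
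\end{proof}

The case $t=0$, $\Omega=[-1,1]$ is \eqref{main1}. By \eqref{rates}, $\mu_t$ decreases to $0$ as $|t|$ increases to $1$. So, in the range of the theorem, a parameter close to either end of the admissible interval makes almost no progress in the worst case. The next result covers the remaining values of $n$.

\begin{thm}\label{finite}
Suppose that $\nu<\infty$ and $\dim\EE=\infty$. Then
\[
\frac1{\cosh\big(\nu\mu_0+(n-\nu+4)\mu_*\big)}\leq E_n\leq\frac1{\cosh\big((n-\nu-1)\mu_*\big)},
\]
where the first inequality holds for $n\geq\nu-1$ and the second for $n\geq\nu+1$.
\end{thm}

\begin{proof}
The second inequality is Proposition \ref{upper2}. For the first, let $\dim\FF=\nu-1$, $\dim\GG=2n+3$ and $d=\max\{\nu-2,0\}$, and choose $e$ as in Proposition \ref{twoblocks}. Put
\[
\tau_\FF=\frac{\sqrt c}{\kappa},\qquad\tau_\GG=\sqrt{\frac c\kappa},\qquad\sigma=\frac1{\sqrt{c\kappa}},\qquad W=c^{1/4}P_\FF+(c\kappa)^{1/4}P_\GG .
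\]
If $D\leq X\leq D^{-1}$, then $H=WX^{-1}W$ satisfies \eqref{Hbounds}. For $|t'|\leq1$ we have $H_{t'}=W(X^{-1}-\Sigma)W$, with
\[
s_\FF=\frac{t'^2}{\kappa\sqrt c}\in[0,\tau_\FF),\qquad s_\GG=-\sigma t'\in[-\sigma,\tau_\GG).
\]
So $H_{t'}^{-1}v=W^{-1}Xz$, where $z-\Sigma Xz=W^{-1}v$, and each smoothing call is a query of Problem \ref{pbmodel}. For $t=0$ and the input $w=u=W^{-1}e$, we get $Y=W^{-1}XZ$ and $\Delta'=\Delta$. Proposition \ref{twoblocks} and Lemma \ref{span}(1) give
\[
E_n\geq1/\cosh\big(d\mu_\FF+(n-d+2)\mu_\GG\big).
\]
Here $\tanh^2(\mu_\GG/2)=(c+1)/(\kappa+1)$, so $\mu_\FF\to\mu_0$ and $\mu_\GG\to\mu_*$ as $c\to1$. Since $\nu-2\leq d\leq\nu$, the claim follows.
\end{proof}

\begin{cor}\label{count}
Suppose that $\dim\EE=\infty$ and $1\leq\nu\leq\infty$. For $0<\varepsilon<1$, let $n(\varepsilon)$ be the least $n$ with $E_n\leq\varepsilon$, and put
\[
n_*=\min\Big\{\frac\ell{\mu_0},\ \nu+\frac\ell{\mu_*}\Big\},\qquad\ell=\arcosh\frac1\varepsilon .
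\]
Then
\[
(1-\kappa^{-1/2})\,n_*-4\leq n(\varepsilon)\leq n_*+2 .
\]
In particular, \eqref{main2} holds.
\end{cor}

\begin{proof}
The upper bound follows from Propositions \ref{upper1} and \ref{upper2}. Let $n=n(\varepsilon)$; Lemma \ref{span}(1) with $Y=\{0\}$ shows that $n\geq1$. If $n\leq\nu-2$, Theorem \ref{exact} gives $n\geq\ell/\mu_0\geq n_*$. Otherwise, Theorem \ref{finite} gives
\[
n\geq\Big(1-\frac{\mu_0}{\mu_*}\Big)\nu+\frac\ell{\mu_*}-4 .
\]
Since $\artanh$ is convex on $[0,1)$, we have $\mu_0/\mu_*\leq\kappa^{-1}\sqrt{(\kappa+1)/2}\leq\kappa^{-1/2}$, and the lower bound follows. As $\kappa\to\infty$, $\mu_0\sim2/\kappa$ and $\mu_*\sim\sqrt{8/\kappa}$, while $n_*\to\infty$ uniformly for $\varepsilon\leq1/2$. This gives \eqref{main2}.
\end{proof}

\begin{obs}
The class $\Tk$ puts no bound on $\|T\|$, but the deterministic lower bounds depend on this only through a factor $\sqrt2$. In Lemma \ref{span}(1), if $x_1\notin Y$, take $g=\pm H_t\omega$, where $\omega$ is the component of $x_1$ that is $H_t$-orthogonal to $Y$, scaled so that $\|\omega\|_{H_t}=1$. For one of the two signs, \eqref{loss} gives a relative error of at least $\Delta'/\sqrt2$. Here $\|g\|^2\leq2\kappa$, so $\|T\|$ and $\|A_0^{-1}\|$ are bounded in terms of $\kappa$, $V$ and $\rho_\pm$.
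\end{obs}

For finite $\nu$, we have not determined the exact value of $E_n$ when $n\geq\nu-1$, and the lower bounds are proved only for deterministic algorithms.

\end{document}
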